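# Estimating the Noise-Free Risk of GNNs from One Sparse Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An observed graph is often modelled as an edge probability matrix $P$ plus sampling noise. How well would a graph neural network (GNN) perform if the noise were removed? At bounded degree, $P$ cannot in general be recovered. We show that the question can still be answered from the one observed graph, with no rank, block or smoothness assumption on $P$. We assume independent edges, a fixed bound on expected degrees, and edge probabilities that are polynomially small in the number $n$ of evaluated nodes. For Lipschitz GNNs of fixed depth $L$ and width $w$, the minimax error of estimating the loss on $P$ is

$$\min\Big\{\frac{w^{L/2}}{\log n},\ \frac1{\sqrt{\log n}}\Big\}$$

up to a power of $\log\log n$. For analytic layers and losses of fixed width, the error is $O(n^{-c/\log\log n})$. Our estimator masks small trees, and it also gives a self-supervised denoiser of node embeddings. For fixed width and finitely many node classes, this denoiser asymptotically matches the best function of a fixed-radius neighborhood, chosen with knowledge of $P$. Exact link prediction followed by the same GNN can fail to do so.

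## 1. Introduction

GNNs aggregate information along the edges of a data graph, so random errors in the edges pass into their predictions. Dong and Kluger (2023) formalized this *structural noise* by treating the adjacency matrix $A$ as a sample from a latent probability matrix $P$.

They proposed two tools. The edge signal-to-noise ratio (ESNR) is a spectral measure of the noise that correlates with GNN performance in experiments. The graph propensity score (GPS) rewires the graph by link prediction, and recovers $P$ in a block model whose degrees grow.

Behind both tools lies one quantity, the loss that the GNN would have on $P$. We call it the *noise-free risk*. Its difference from the observed loss is the effect of the noise, and also the gain from perfect rewiring. On a sparse graph this quantity looks inaccessible. Each node has only a few edges, the noise in each aggregation is as large as the signal, and a nonlinear network does not average it away.

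**Our contributions.** We consider GNNs of fixed depth on graphs with independent edges, bounded expected degrees and polynomially small edge probabilities.

- We determine the minimax error of estimating the noise-free risk of a Lipschitz GNN, up to a power of $\log\log n$, jointly in the sample size, degree and width (Theorem 3.6). For fixed width and degree it is $(\log n)^{-1+o(1)}$ at every depth. Uniformly consistent estimation is possible exactly when the degree bound is $n^{-o(1)}$, which includes graphs where almost every node is isolated. Analytic networks of fixed width admit much faster rates (Theorem 3.7).
- We show that one can train against the noise-free graph without seeing it. Within a family of at most $\exp(n^c)$ candidates, masking trees finds a nearly best network for $P$ (Corollary 4.2) and a nearly best local denoiser of embeddings (Theorem 4.3). Rewiring by link prediction can leave a constant error where our denoiser has vanishing error (Proposition 4.1).

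## 2. Related works

**Structural noise in GNNs.** Keriven et al. (2020) and Ruiz et al. (2020) compare a GNN on a sampled graph with its limit when degrees grow. Vinas and Amini (2024) quantify graph noise for polynomial graph filters in block models. Here $P$ is unstructured and the noise does not vanish.

**Tree counts.** Tree densities determine what message passing computes on a graphon (Grebík and Rocha, 2022; Böker et al., 2023). They are visible at bounded degree (Bickel et al., 2011; Hladký et al., 2024). These works point to identifiability of the noise-free risk in graphon models. To our knowledge, no minimax rate for it was known.

**Functional estimation.** We follow the scheme of polynomial approximation for upper bounds and moment matching for lower bounds (Lepski et al., 1999; Wu and Yang, 2016). The closest results concern mixing distributions (Tian et al., 2017; Miao et al., 2021). The Poisson problem of Miao et al. corresponds to one layer of width one with identical features, and their rate in that case is sharper than ours by a power of $\log\log n$. Our lower bound nests moment-matching priors, in the spirit of dual block composition (Bun and Thaler, 2022).

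**Nested expectations.** Our polynomials adapt two existing ideas. One is multilevel telescoping (Giles, 2008). Syed and Wang (2023) applied it to repeatedly nested scalar expectations, and Sun et al. (2026) gave a quantum version of cost $\tilde O(1/\varepsilon)$ whose deterministic level schedule we follow. The other is Fourier estimation of a mean vector (Jordan, 2005; Cornelissen et al., 2022). That quantum algorithms yield polynomials is due to Beals et al. (2001). We construct the polynomials directly, since we must control their coefficients and their dependence on width.

**Denoising without clean data.** Deleting an observation to obtain an unbiased loss goes back to the Poisson identities of Robbins (1956) and Hudson (1978). See also Batson and Royer (2019). We delete whole trees, which makes deep nonlinear targets accessible.

## 3. The noise-free risk

### 3.1. Problem statement

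Let $V$ be a finite node set. The loss is evaluated on a set $V_0\subseteq V$ of $n\ge8$ nodes, for instance the labelled ones. Features and labels are fixed. The edges $A_{ij}=A_{ji}$ are independent Bernoulli variables with means $P_{ij}$, and $P_{ii}=0$.

**Assumption 3.1.** For known $d\in(0,d_0]$ and $\gamma\in(0,1]$, where $d_0\geq1$ is fixed,
$$\sum_jP_{ij}\le d,\qquad P_{ij}\le d\,n^{-\gamma}\qquad\text{for all }i,j .$$

Some cap on the entries is needed, since otherwise the observed graph could itself be $P$. Ours is a quantitative form of the condition $\sum_jP_{ij}^2\to0$ used by Dong and Kluger (2023).

Let $\mathbb B_w$ be the Euclidean unit ball of $\mathbb R^w$. Fix $\Lambda\ge1$ and integers $r\ge L\ge1$. The *neighborhood* $G_i(A)$ consists of the root $i$ and the edges of $A$ that have an endpoint at distance less than $r$ from $i$.

**Definition 3.2.** (Noise-free risk) A *GNN* of depth $L$ and width $w$ consists of inputs $h_i^0\in\mathbb B_w$ and $\Lambda$-Lipschitz maps $\phi_i^\ell:\mathbb R^{2w}\to\mathbb B_w$. On a weighted graph $W$ it computes
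$$h_i^\ell(W)=\phi_i^\ell\Big(h_i^{\ell-1}(W),\ \frac1d\sum_jW_{ij}h_j^{\ell-1}(W)\Big),\qquad \ell=1,\dots,L. \tag{1}$$
A *task* $F$ is a GNN together with losses $\psi_i(h,G)\in[-1,1]$ that are $\Lambda$-Lipschitz in $h\in\mathbb B_w$ and arbitrary in the neighborhood $G$. Its *noise-free risk* is
$$R_F(P)=\frac1n\sum_{i\in V_0}\mathbb E\,\psi_i\big(h_i^L(P),G_i(A)\big). \tag{2}$$
The task is *plain* if its losses do not depend on $G$.

The index $i$ lets the maps depend on features and labels. Sum-aggregation ReLU networks with bounded inputs and weights take this form on $P$ after rescaling. For a plain task, the effect of structural noise is
$$\frac1n\sum_{i\in V_0}\psi_i(h_i^L(A))-R_F(P).$$
The first term is observed, so only $R_F(P)$ must be estimated. Losses that depend on $G$ will be used for denoising in Section 4.

### 3.2. Estimation via tree masking

Let $\mathcal Q$ be the set of nonnegative $V\times V$ matrices with row sums at most one, so that $P/d\in\mathcal Q$. For a rooted tree $T$ with $|T|$ edges, let $\mathrm{Map}_i(T)$ be the set of maps $\pi$ from its vertices to $V$ that send the root to $i$. Write $Q^\pi=\prod Q_{\pi(a)\pi(b)}$, with the product over parent–child pairs $(a,b)$. Summing from the leaves gives
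$$\sum_{\pi\in\mathrm{Map}_i(T)}Q^\pi\le1\qquad(Q\in\mathcal Q). \tag{3}$$

**Definition 3.3.** (Tree polynomial) A *tree polynomial* with coefficients in a normed space is a family
$$u_i(Q)=\sum_T\sum_{\pi\in\mathrm{Map}_i(T)}c_T(\pi)\,Q^\pi,\qquad i\in V,$$
where $T$ runs over a finite list of rooted trees, with repetitions allowed. Its *height* is the largest height in the list, and its *mass* is $\sum_T\max_\pi\|c_T(\pi)\|$. It has *size* at most $K$ if every $|T|\le K$ and the mass is at most $e^K$.

In this section the coefficients are bounded real functions of a neighborhood $G$, with the supremum norm. We write $[G]$ for evaluation.

Approximating each layer separately to accuracy $\varepsilon$ gives degree of order $\varepsilon^{-L}$. The next theorem removes the depth from this exponent.

**Theorem 3.4.** *For every task and $\varepsilon\in(0,1/2]$ there is a tree polynomial $u$ of height at most $L$ and size at most*
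$$C\min\Big\{\frac{w^{L/2}}{\varepsilon}\log^{3L}\frac w\varepsilon,\ \ \frac1{\varepsilon^2}\log^{3L}\frac1\varepsilon\Big\}$$
*such that $|u_i(Q)[G]-\psi_i(h_i^L(dQ),G)|\le\varepsilon$ for all $i\in V_0$, $Q\in\mathcal Q$ and $G$. Here $C$ depends only on $L$ and $\Lambda$.*

The proof is in Appendix B. Algorithm 1 estimates a tree polynomial from $A$. There $A-\pi$ is the graph $A$ with the edges of $\pi(T)$ deleted, and $\mathrm{clip}_b$ is the projection onto $[-b,b]$.

**Algorithm 1** Tree masking for a tree polynomial $u$.

1. For each $i\in V_0$, compute
$$Z_i=\sum_T\ \sum_{\pi\in\mathrm{Map}_i(T)\text{ injective}}d^{-|T|}A^\pi\;c_T(\pi)\big[G_i(A-\pi)\big].$$
2. Return $\hat u=\frac1n\sum_{i\in V_0}\mathrm{clip}_{n^{\gamma/50}}(Z_i)$.

From now on, constants $c,C>0$ depend only on $L,r,\Lambda,d_0,\gamma$ unless stated otherwise. They do not depend on $n,|V|,d,w$ or $P$. Put
$$N=\max\Big\{3,\ \frac{\log n}{\log(2+1/d)}\Big\},\qquad \varrho=\min\Big\{\frac{w^{L/2}}N,\ \frac1{\sqrt N}\Big\},\qquad \varepsilon_n=\varrho\,(\log N)^{3L+1}.$$
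Call a family *small* if it is fixed before $A$ is drawn and has at most $\exp(n^{\gamma/8})$ members. An example is the set of all weight settings of a network stored in $n^{\gamma/8}$ bits.

**Proposition 3.5.** *There is $c_1>0$ with the following property. Under Assumption 3.1, let $\mathcal U$ be a small family of tree polynomials of height at most $r$ and size at most $K$, where $1\le K\le c_1N/\log N$. Then*
$$\mathbb E\max_{u\in\mathcal U}\Big|\hat u-\frac1n\sum_{i\in V_0}\mathbb E\,u_i(P/d)[G_i(A)]\Big|\le Cn^{-\gamma/100}.$$

The proof is in Appendix A.1.

### 3.3. Optimality of tree masking

**Theorem 3.6.** (Minimax rate for the noise-free risk)

*(a) Each task $F$ of depth $L$ and width $w$ has an estimator $\hat R_F(A)$ such that, for every $P$ satisfying Assumption 3.1 and every small family $\mathcal F$ of such tasks,*
$$\mathbb E\max_{F\in\mathcal F}|\hat R_F-R_F(P)|\le C\varrho\,(\log N)^{3L+1}.$$

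*(b) For all $n,d,w$ there are a node set $V\supseteq V_0$ and a plain task $F$ of depth $L$ and width $w$ such that every estimator $\hat R(A)$ has*
$$\sup_P\mathbb E|\hat R-R_F(P)|\ge c\varrho,$$
*where the supremum is over $P$ satisfying Assumption 3.1.*

The proofs are in Appendices A.2 and A.3.

**Implications of the theorem.** For fixed $d$ we have $N\asymp\log n$. The error is then $(\log n)^{-1+o(1)}$ at fixed width and $(\log n)^{-1/2+o(1)}$ at unrestricted width, with the transition at $w^L\approx\log n$. If $d$ may vanish, the minimax error tends to zero if and only if $d=n^{-o(1)}$. Part (a) applies to a network selected from $\mathcal F$ by training on $A$. Part (b) applies to every graph statistic, including ESNR and homophily measures.

The instances in (b) have many nodes outside $V_0$. With $|V|\le3n$ we still prove the lower bound $c\min\{\sqrt w/N,N^{-1/2}\}$. This is of order $\varrho$ for fixed $w$ and for $w\ge N$.

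The logarithmic rate is caused by nonsmooth layers.

**Theorem 3.7.** (Analytic networks) *Fix $w$ and $\eta_0>0$. Consider plain tasks in which the restrictions of $\phi_i^\ell$ to $\mathbb B_w\times\mathbb B_w$ and of $\psi_i$ to $\mathbb B_w$ extend holomorphically to the complex $\eta_0$-neighborhoods of these sets, with norm at most $\Lambda$. For such tasks, Theorem 3.6(a) holds with the bound $C\exp(-cN/\log N)$, where the constants also depend on $w$ and $\eta_0$.*

For fixed $d$ this is $O(n^{-c/\log\log n})$. After rescaling, it covers tanh and GELU networks with bounded inputs and weights under softmax cross-entropy. The proof is in Appendix A.4.

## 4. Denoising via tree masking

### 4.1. A limit of link prediction

The ideal graph propensity score is $\hat P_{ij}=\mathbb P(A_{ij}=1\mid\text{all other pairs})$, computed under the true prior on $P$. It is a conditional mean, and conditional means do not commute with nonlinear layers.

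**Proposition 4.1.** *There are priors on matrices satisfying Assumption 3.1 with $d=\gamma=1$, and GNNs with $L=w=1$ and $\Lambda=2$, such that:*

1. *every estimator $\tilde P$ has $\mathbb E\frac1n\sum_{i\in V_0}\sum_j|\tilde P_{ij}-P_{ij}|\ge\frac1{2e}-o(1)$;*
2. *$h_i^1(P)=1$ for all $i\in V_0$, but $\mathbb E\frac1n\sum_{i\in V_0}|h_i^1(\hat P)-1|\to1/e$.*

The proof is in Appendix A.5. In this example a constant denoiser is exact, yet ideal rewiring is wrong by a constant.

### 4.2. Theoretical analysis of training by tree masking

Theorem 3.6(a) is uniform, so $\hat R_F$ can serve as a training objective.

**Corollary 4.2.** *Under Assumption 3.1, let $\hat F$ minimize $\hat R_F$ over a small family $\mathcal F$ of tasks of depth $L$ and width $w$. Then*
$$\mathbb E\,R_{\hat F}(P)\le\min_{F\in\mathcal F}R_F(P)+C\varepsilon_n.$$
*There is a family of two such tasks for which every selection rule has worst-case excess risk at least $c\varrho$.*

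Now fix a GNN whose noise-free embeddings $h_i^L(P)$ we want to recover. A *denoiser* $g$ assigns to node $i$ a vector $g_i(G_i(A))\in\mathbb B_w$. Its error on the observed graph is
$$\mathrm{Err}(g)=\frac1n\sum_{i\in V_0}\|g_i(G_i(A))-h_i^L(P)\|^2.$$
Let $F_g$ be the task with loss $\psi_i(h,G)=\frac14\|g_i(G)-h\|^2$. This loss uses no labels.

**Theorem 4.3.** (Denoising without clean data) *Suppose Assumption 3.1 holds.*

*(a) If $\hat g$ minimizes $\hat R_{F_g}$ over a small family $\mathcal G$ of denoisers, then*
$$\mathbb E\,\mathrm{Err}(\hat g)\le\min_{g\in\mathcal G}\mathbb E\,\mathrm{Err}(g)+C\varepsilon_n .$$

*(b) Fix $w$ and $m$, and colour $V$ with $m$ colours independently of $A$, for instance by clustering the features. Let $\mathrm{OPT}(P)$ be the infimum of $\mathbb E\,\mathrm{Err}(g)$ over all denoisers given by one function of the isomorphism type of the rooted coloured graph $G_i(A)$. There is a denoiser $\hat g$, computed without knowledge of $P$, with*
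$$\mathbb E\,\mathrm{Err}(\hat g)\le\mathrm{OPT}(P)+C\,\frac{(\log N)^{3L+1}}N,$$
*where $C$ also depends on $w$ and $m$.*

Both results are proved in Appendix A.6. In the example of Proposition 4.1 we have $\mathrm{OPT}(P)=0$, so the error of $\hat g$ vanishes.

## 5. Conclusions

Under Assumption 3.1, the effect of structural noise on a fixed-depth Lipschitz GNN can be measured from one graph, even where $P$ cannot be recovered. We found the optimal accuracy up to a power of $\log\log n$, and showed that the same estimator supports training and denoising.

**Limitations of the estimation results.** The upper and lower bounds differ by $(\log N)^{3L+1}$, and constants grow with depth. Dependent edges and unbounded expected degrees are not covered. Classification accuracy is covered only through Lipschitz surrogates such as margin losses.

**Limitations of tree masking.** The guarantees are statistical. We report no experiments and do not bound the cost of computing the coefficients or of minimizing over a family. The denoiser returns embeddings and does not produce a rewired graph. It is compared only with denoisers of fixed radius.

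**Broader impact.** No metric can track the effect of structural noise at a polynomial rate over all the graphs and Lipschitz networks considered here. Faster guarantees must use structure in $P$ or in the network.

# Appendix

For a signed measure $\mu$, the norm $\|\mu\|$ is the total mass of $|\mu|$. The point mass at $x$ is $\delta_x$.

## A. Proofs of results in the main text

### A.1. Proof of Proposition 3.5

**Lemma A.1.** *Under Assumption 3.1, let $\mathcal S$ be a small family of statistics $S=\frac1n\sum_{i\in V_0}s_i(G_i(A))$ with $|s_i|\le1$. Then $\mathbb E\max_{S\in\mathcal S}|S-\mathbb ES|\le Cn^{-\gamma/16}$.*

*Proof.* Split $V_0$ into batches of sizes between $b=\lceil n^{\gamma/4}\rceil$ and $2b$. By the triangle inequality it suffices to treat the average over one batch $I$.

The event $\{G_i(A)=H_i\}$ requires the edges of $H_i$ to be present and certain other pairs, each with an endpoint in $H_i$, to be absent. If the rooted graphs $H_i$, $i\in I$, are vertex-disjoint, these requirements are compatible. Their joint probability is then at least the product of their probabilities. So the total variation distance between $(G_i(A))_{i\in I}$ and independent copies with the same marginals is at most the probability that two of the copies share a vertex.

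For $v\ne i$ we have
$$\mathbb P(v\in G_i)\le\sum_{k=1}^r(P^k)_{iv}\le rd_0^rn^{-\gamma},$$
and $G_i$ has at most $(r+1)d_0^r$ vertices in expectation. Two given copies therefore meet with probability at most $Cn^{-\gamma}$. The distance is at most $Cb^2n^{-\gamma}\le Cn^{-\gamma/2}$.

For independent copies, Hoeffding's lemma bounds the expected maximum by $\sqrt{2\log(2|\mathcal S|)/b}\le Cn^{-\gamma/16}$. □

We now prove the proposition. Write $Q=P/d$. For small $c_1$, the condition $1\le K\le c_1N/\log N$ forces $N>3$ and $K\le N$. Since
$$2+\log(1+K/d)\le C\log N\,\log(2+1/d),$$
we can choose $c_1$ so that
$$e^{2K}(1+K/d)^K\le n^{\gamma/100}. \tag{4}$$

*Mean.* For injective $\pi$ the edges of $\pi(T)$ are distinct, so $\mathbb EA^\pi=d^{|T|}Q^\pi$. The graph $A-\pi$ is independent of $A^\pi$, and it equals $A$ with probability at least $1-Kd_0n^{-\gamma}$.

The non-injective maps have total weight $\sum Q^\pi\le K^2n^{-\gamma}$. To see this, order the vertices of $T$ with parents first, and fix $a<b$ with $\pi(a)=\pi(b)$. Summing over the images in reverse order, the vertex $b$ contributes at most $n^{-\gamma}$ and every other vertex at most one. Therefore
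$$\big|\mathbb EZ_i-\mathbb E\,u_i(Q)[G_i(A)]\big|\le e^K(2Kd_0+K^2)n^{-\gamma}\le Cn^{-\gamma/2}.$$

*Clipping.* Let $Y_T=d^{-|T|}\sum_\pi A^\pi$, summed over injective $\pi\in\mathrm{Map}_i(T)$. Given $A^\pi=1$, the edges are independent and their probabilities have row sums at most $d+K$. Applying (3) twice,
$$\mathbb EY_T^2=\sum_\pi Q^\pi\,\mathbb E[Y_T\mid A^\pi=1]\le(1+K/d)^K .$$
Minkowski's inequality and (4) give $\mathbb EZ_i^2\le n^{\gamma/100}$. Clipping thus changes the mean by at most $\mathbb EZ_i^2/n^{\gamma/50}\le n^{-\gamma/100}$.

*Fluctuation.* Each tree has height at most $r$, so its copies in $A$ rooted at $i$ lie in $G_i(A)$. Moreover $G_i(A-\pi)$ is determined by $G_i(A)$ and $\pi$. Hence $Z_i$ is a function of $G_i(A)$. Lemma A.1 gives
$$\mathbb E\max_u|\hat u-\mathbb E\hat u|\le Cn^{\gamma/50-\gamma/16}.$$
Adding the three errors completes the proof. □

### A.2. Proof of Theorem 3.6(a)

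Let $\varepsilon=C_0\varepsilon_n$, with $C_0$ a large constant. If $\varepsilon>1/2$, take $\hat R_F=0$. Otherwise $N\ge2C_0$, because $\varepsilon_n\ge1/N$. Hence $K=c_1N/\log N\ge1$.

If $w^L\le N$, then $\varrho=w^{L/2}/N$ and $\log(w/\varepsilon)\le2\log N$. The first bound of Theorem 3.4 is then at most $CN/(C_0\log N)$. If $w^L>N$, then $\varrho=N^{-1/2}$, and the second bound is at most $CN/(C_0^2\log N)$. In both cases the polynomial $u$ has size at most $K$ once $C_0$ is large.

Set $\hat R_F=\hat u$. By Proposition 3.5, the expected maximal error is at most $\varepsilon+Cn^{-\gamma/100}$. This is at most $C\varepsilon_n$, since $N\le\log_2n$. □

### A.3. Proof of Theorem 3.6(b)

Put
$$d'=\frac d{2d+1},\qquad q=\lceil N^{1/L}\rceil,\qquad s=\min(w,q).$$
Then $d'\le\min(d,1/2)$ and $(d')^N\le1/n$. We view $\mathbb R^s$ as a subspace of $\mathbb R^w$.

**Two measures with equal moments.** Let $\Pi_1$ be uniform on $[0,1]^s$. By Carathéodory's theorem there is a probability measure $\Pi_0$ with the same moments of total degree at most $q$, supported on a set $\Sigma\subset[0,1]^s$ with
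$$|\Sigma|\le\binom{q+s}s\le(2eq/s)^s .$$
A ball of radius $\zeta$ in $\mathbb R^s$ has volume at most $(\zeta\sqrt{2\pi e/s})^s$. For $\zeta=s^{3/2}/(50q)$, the balls around $\Sigma$ have total volume at most $1/2$. Hence
$$\Pi_1\{\mathrm{dist}(\theta,\Sigma)\ge\zeta\}\ge\tfrac12,\qquad \beta:=\mathbb E_{\Pi_1}\mathrm{dist}(\theta,\Sigma)\ge\zeta/2. \tag{5}$$

**Two priors on $P$.** Let $M\ge n$ be large and $p=d'/(2sM)$. Make the nodes of $V_0$ the roots of disjoint trees of height $L$. Every internal node has $sM$ children, split into $s$ groups of $M$. Leaves have height zero.

Each node carries a bit $b_i$. Under hypothesis $b\in\{0,1\}$, all roots have bit $b$. Leaves have bit 1, and the other nodes have independent fair bits. Given the bits, each internal node $i$ independently draws $\theta^i\sim\Pi_{b_i}$. For a child $j$ of $i$ in group $k$, set
$$P_{ij}=P_{ji}=\begin{cases}p\,\theta^i_k,&b_j=1,\\ p\,(1-\theta^i_k),&b_j=0.\end{cases}$$
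All other entries are zero. Row sums are at most $d'/2+p\le d$ and entries are at most $d/n$, so Assumption 3.1 holds.

**The priors are hard to distinguish.** Let $\mu_b^\ell$ be the law of the edge indicators below a node of height $\ell$ with bit $b$. Put $\tau_\ell=\|\mu_1^\ell-\mu_0^\ell\|$ for $\ell\ge1$, and $\tau_0=2$.

Consider a node of height $\ell$, and condition on its parameter $\theta$. Each child contributes the indicator of its parent edge and the indicators below it. These contributions are independent. For a child in group $k$ their law is $\kappa+\theta_k\chi$, where $\kappa$ is a probability measure not depending on $\theta$, and
$$\chi=\tfrac p2(\delta_1-\delta_0)\otimes(\mu_1^{\ell-1}-\mu_0^{\ell-1})\quad(\ell\ge2),\qquad \chi=p(\delta_1-\delta_0)\quad(\ell=1).$$
In both cases $\|\chi\|=p\tau_{\ell-1}$.

Expand the product over the children and integrate against $\Pi_1-\Pi_0$. Terms with at most $q$ factors $\chi$ cancel. Every other monomial in $\theta$ has integral at most one in absolute value. With $x=d'\tau_{\ell-1}/2\le1$, this gives
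$$\tau_\ell\le\sum_{k>q}\binom{sM}k(p\tau_{\ell-1})^k\le\sum_{k>q}\frac{x^k}{k!}\le x^{q+1}.$$
So $\tau_1\le(d')^{q+1}$, and $\tau_\ell\le\tau_{\ell-1}^{q+1}$ for $\ell\geq2$. It follows that $\tau_L\le(d')^{(q+1)^L}\le1/n$. The $n$ trees are independent, so the two laws of $A$ are at total variation distance at most $n\tau_L/2\le1/2$, for every $M$.

**The risks are separated.** Let
$$\alpha=\frac{pM}d=\frac1{2s(2d+1)},\qquad t_1=\alpha,\qquad t_\ell=\frac{\alpha\beta}2\,t_{\ell-1}.$$
Note that $t_\ell\sqrt s\le1$. Write $e_{k(i)}$ for the basis vector of the group of $i$, with $k(i)=1$ for roots. Set $h_i^0=e_{k(i)}$ for leaves and $h_i^0=0$ otherwise. For a node of height $\ell\ge1$, let
$$\phi_i^\ell(h,a)=\min\{1,\mathrm{dist}(a,t_\ell\Sigma)\}\,e_{k(i)},$$
and let $\phi_i^\ell=0$ for nodes of other heights. The loss is $\psi(h)=\|h\|$. All these maps are 1-Lipschitz, and none depends on the bits or parameters.

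For a node of height $\ell$ put $y_i=\|h_i^\ell(P)\|$ and $y_i^*=t_\ell\,\mathrm{dist}(\theta^i,\Sigma)$. We claim that $\mathbb E|y_i-y_i^*|\to0$ as $M\to\infty$, for either value of $b_i$.

At height one the aggregated vector is exactly $\alpha\theta^i$, so $y_i=y_i^*$. At height $\ell\ge2$ its $k$-th coordinate is
$$\frac\alpha M\sum_{j\text{ in group }k}\big(\theta_k^ib_j+(1-\theta_k^i)(1-b_j)\big)y_j .$$
By induction we may replace $y_j$ by $y_j^*$ with vanishing $L^1$ error. The $y_j^*$ are i.i.d., vanish when $b_j=0$, and have mean $t_{\ell-1}\beta/2$. By the law of large numbers the aggregated vector differs from $t_\ell\theta^i$ by a vanishing $L^1$ error. This proves the claim.

Let $\Delta=t_L\zeta/4$. Under hypothesis 0, every root has $y_i^*=0$. Under hypothesis 1, (5) and Hoeffding's inequality show that the average of $y_i^*$ over the roots is at least $\Delta$, except with probability $e^{-n/8}\le e^{-1}$. For large $M$, therefore,
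$$\mathbb P_0(R_F\le\Delta/3)\ge0.99,\qquad \mathbb P_1(R_F\ge2\Delta/3)\ge0.62. \tag{6}$$
The two error probabilities of any test sum to at least $1/2$. Apply this to the test $\hat R>\Delta/2$. By (6), the probabilities of $|\hat R-R_F|\ge\Delta/6$ under the two hypotheses sum to at least $0.11$. The worst-case expected error is thus at least $c\Delta$. Finally, $q\le2N^{1/L}$ gives
$$\Delta\ge(\alpha\zeta/4)^L\ge c(\sqrt s/q)^L\ge c\varrho. \qquad\square$$

**The case $|V|\le3n$.** For $L=1$ no limit in $M$ is needed, and all roots can share the same leaves. Choose $M$ with $n\le sM\le2n$. Assumption 3.1 still holds, and the rows of the roots remain independent. The proof gives the bound $c\min\{\sqrt w/N,N^{-1/2}\}$. Appending layers that keep the state unchanged extends it to every depth.

### A.4. Proof of Theorem 3.7

For $Q\in\mathcal Q$ put $f_i(t)=\psi_i(h_i^L(t\,dQ))$. We recover $f_i(1)$ from the Taylor coefficients $f_{i,k}(Q)$ at zero, as in the interpolation method of Barvinok (2016).

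*Holomorphy.* By Cauchy's estimates, the extended maps are uniformly Lipschitz on the $\eta_0/2$-neighborhoods. Let $t\in\mathbb C$ be within a small constant $\eta_1\le1$ of some $t_0\in[0,1]$. Induction on $\ell$ gives
$$\max_i\|h_i^\ell(t\,dQ)-h_i^\ell(t_0dQ)\|\le C\eta_1,$$
so all arguments stay in those neighborhoods. Thus $f_i$ is holomorphic and bounded by $\Lambda$ on the open $\eta_1$-neighborhood $\Omega$ of $[0,1]$.

*Coefficients.* Allow tree series with finitely many trees of each edge count, and give them the weighted mass $\sum_T\tau^{|T|}\max_\pi|c_T(\pi)|$. This is submultiplicative, and aggregation multiplies it by $\tau$.

For small $\tau$, each coordinate of $h^\ell(dQ)-h^\ell(0)$ is such a series, with height at most $\ell$, no constant term and weighted mass at most $C\tau$. Indeed, assume this for $\ell-1$. The $2w$ arguments of $\phi_i^\ell$ then differ from $(h_i^{\ell-1}(0),0)$ by series with no constant term and weighted mass at most $C\tau$. The Taylor coefficients of order $k$ of $\phi_i^\ell$ at that point are at most $C_0^{k+1}$, uniformly in $i$. Substitution gives weighted mass at most $C_0((1-C_0C\tau)^{-2w}-1)\le C'\tau$.

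The same step applies to $\psi_i$. So $f_{i,k}$ is a tree polynomial of height at most $L$, with $k$ edges per tree and mass at most $C^{k+1}$.

*Truncation.* Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$, and let $z_0=\varphi^{-1}(1)$. The Taylor coefficients of $f_i\circ\varphi$ are bounded by $\Lambda$. Truncating its series at order $k$ and evaluating at $z_0$ therefore gives $f_i(1)$ with error at most $C|z_0|^k$.

Since $|\varphi|\le2$, the Taylor coefficients of $\varphi^j$ are at most $2^j$. The truncated sum is thus a combination of $f_{i,0},\dots,f_{i,k}$ with weights at most $(k+1)2^k$. For $k\geq1$, its real part is a tree polynomial of size at most $Ck$. Take $k=\lfloor cN/\log N\rfloor$ and apply Proposition 3.5, noting that $n^{-\gamma/100}\le e^{-cN}$. If $k=0$, the zero estimator suffices. □

### A.5. Proof of Proposition 4.1

Give each $i\in V_0$ its own $n$ leaves $j$, with $P_{ij}=\theta_i/n$ for independent fair bits $\theta_i$. Let $h^0=1$ and $\phi(h,a)=\min\{1,|2a-1|\}$. Then $h_i^1(P)=1$ on $V_0$.

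Under either value of $\theta_i$, node $i$ is isolated with probability at least $(1-1/n)^n$. The other stars are independent of $\theta_i$. Since $|x|+|x-1|\ge1$, any estimate of $\theta_i=\sum_jP_{ij}$ has expected error at least $\frac12(1-1/n)^n$. This proves the first claim.

If $i$ is not isolated, then $\sum_j\hat P_{ij}\in[1-1/n,1]$, so $h_i^1(\hat P)\to1$. If it is isolated, Bayes' rule gives $\sum_j\hat P_{ij}\to1/(e+1)$, so $|h_i^1(\hat P)-1|\to2/(e+1)$. Isolation has limiting probability $(e+1)/(2e)$. The product is $1/e$. □

### A.6. Proofs of Corollary 4.2 and Theorem 4.3

*Corollary 4.2.* The excess risk is at most $2\max_F|\hat R_F-R_F(P)|$, which gives the upper bound. For the lower bound, pair the task of A.3 with a task of constant loss $\Delta/2$. A selection rule is a test between the two priors. By (6), its probabilities of incurring excess at least $\Delta/6$ sum to at least $0.11$. □

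*Theorem 4.3(a).* The loss of $F_g$ lies in $[0,1]$ and is 1-Lipschitz on $\mathbb B_w$. For fixed $g$ we have $\mathbb E\,\mathrm{Err}(g)=4R_{F_g}(P)$. Lemma A.1 gives
$$\mathbb E\max_{g\in\mathcal G}|\mathrm{Err}(g)-4R_{F_g}(P)|\le Cn^{-\gamma/16}.$$
Combining this with Corollary 4.2 proves (a).

*Theorem 4.3(b).* We may assume that $n$ is large. Let $k=\lfloor\gamma\log n/(16\log(4m))\rfloor$. There are at most $(4m)^k\le n^{\gamma/16}$ rooted coloured trees with at most $k$ vertices. Let $\mathcal G$ consist of the functions that send these types into a fixed $(1/\log n)$-net of $\mathbb B_w$, of size at most $(3\log n)^w$, and all other types to zero. Then $\log|\mathcal G|\le n^{\gamma/16}w\log(3\log n)$, so $\mathcal G$ is small.

By Markov's inequality, $G_i(A)$ has more than $k$ vertices with probability at most $C/\log n$. If it has a cycle, then $A$ contains a tree rooted at $i$ with at most $2r$ edges, formed by two breadth-first paths, and one further edge between its vertices. The expected number of these configurations is at most $Cn^{-\gamma}$.

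Hence rounding any function of the type to a member of $\mathcal G$ changes $\mathbb E\,\mathrm{Err}$ by at most $C/\log n$. Part (a) completes the proof. □

## B. Approximating deep GNNs by tree polynomials

Here we prove Theorem 3.4. Constants depend only on $L$ and $\Lambda$, and $\iota=\sqrt{-1}$.

### B.1. Preliminaries

The following rules follow from Definition 3.3.

- Applying node-dependent linear maps of norm at most $b\ge1$ adds at most $\log b$ to the size.
- Combining two tree polynomials by a bilinear map of norm at most one adds their sizes. The trees are glued at their roots.
- The size of a sum of two is at most the larger size plus one.
- Aggregation $u\mapsto(\sum_jQ_{ij}u_j)_i$ attaches a new root and adds one to the size. It is the only operation that increases the height.
- Let $E_m(x)=\sum_{k<m}(\iota x)^k/k!$. If $u$ has bounded functions as coefficients and size $K$, then $E_m(u)$ has size at most $mK+1$.

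We first remove the dependence of (1) on a node's own state. Fix $Q\in\mathcal Q$, let $D=Lw$, and put
$$a_i^\ell=\sum_jQ_{ij}h_j^{\ell-1}(dQ),\qquad z_i^\ell=L^{-1/2}(a_i^1,\dots,a_i^\ell,0,\dots,0)\in\mathbb R^D.$$
Define $H_i^0\equiv h_i^0$ and $H_i^k(z)=\phi_i^k(H_i^{k-1}(z),\sqrt L\,z_{[k]})$, where $z_{[k]}$ is the $k$-th block of $z$. Then $h_i^k(dQ)=H_i^k(z_i^\ell)$ for $k\le\ell$. For $\ell<L$ let
$$f_j^\ell=L^{-1/2}(H_j^0,\dots,H_j^\ell,0,\dots,0):\mathbb R^D\to\mathbb B_D.$$
We obtain
$$z_i^0=0,\qquad z_i^{\ell+1}=\sum_jQ_{ij}f_j^\ell(z_j^\ell). \tag{7}$$
The maps $H_i^k$ and $f_j^\ell$ do not depend on $Q$. They are $\Lambda'$-Lipschitz for some $\Lambda'=\Lambda'(L,\Lambda)\ge1$.

An *$(\varepsilon,\eta)$-surrogate* for $z^\ell$ is a tree polynomial $\nu$ of height at most $\ell$ whose coefficients are signed measures on $\mathbb R^D$, with the following property. For all $i$ and $Q\in\mathcal Q$, the measure $\nu_i(Q)$ is within norm $\eta$ of a probability measure supported within distance $\varepsilon$ of $z_i^\ell$.

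**Lemma B.1.** *For $\varepsilon,\eta\in(0,1/2]$ and $\ell\le L$, there are $(\varepsilon,\eta)$-surrogates for $z^\ell$ of size at most*

*(a) $C\varepsilon^{-2}\lambda^{3\ell}$, where $\lambda=\log(1/(\varepsilon\eta))$;*

*(b) $CD^{\ell/2}\varepsilon^{-1}\lambda^{3\ell}$, where $\lambda=\log(D/(\varepsilon\eta))$.*

Theorem 3.4 follows by taking an $(\varepsilon/(2\Lambda\Lambda'),\varepsilon/2)$-surrogate $\nu$ for $z^L$ and setting
$$u_i[G]=\int\psi_i(H_i^L(x),G)\,\nu_i(dx).$$

We prove the lemma by induction on $\ell$. For $\ell=0$ take $\nu_i=\delta_0$. The two parts share the first half of the step from $\ell$ to $\ell+1$.

### B.2. Splitting the aggregation into levels

Let $J=\lceil\log_2(2/\varepsilon)\rceil$, so that $J\le C\lambda$ and $2^J\le4/\varepsilon$. Let $\eta'=e^{-C'\lambda}$, where $C'$ is a large constant chosen below.

For $1\le k\le J$, take a $(2^{-k}/\Lambda',\eta')$-surrogate for $z^\ell$, and let $\mu_j^k$ be its image under $f_j^\ell$. Put $\mu_j^0=\delta_0$. For every $k\ge0$, the measure $\mu_j^k$ is within $\eta'$ of a probability measure $\bar\mu_j^k$ supported within $2^{-k}$ of $f_j^\ell(z_j^\ell)$. We take $\bar\mu_j^0=\delta_0$.

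Let $\chi_j^k$ be the image of $\mu_j^k\otimes\mu_j^{k-1}$ under $(x,x')\mapsto x-x'$, and set
$$\kappa_i^k=\delta_0+\sum_jQ_{ij}(\chi_j^k-\delta_0).$$
Define $\bar\kappa_i^k$ in the same way from the barred measures. The barred measures are used only in the analysis. We have three facts.

1. $\bar\kappa_i^k$ is a probability measure on the ball of radius $3\cdot2^{-k}$ about zero, and $\|\kappa_i^k-\bar\kappa_i^k\|\le3\eta'$.
2. The means telescope, so that
$$\bar z_i:=\sum_{k=1}^J\int x\,\bar\kappa_i^k(dx)=\sum_jQ_{ij}\int x\,\bar\mu_j^J(dx).$$
By (7), $\|\bar z_i-z_i^{\ell+1}\|\le\varepsilon/2$.
3. $\kappa^k$ is a tree polynomial of height at most $\ell+1$. Its size is at most $C4^k\lambda^{3\ell}$ in case (a), and at most $CD^{\ell/2}2^k\lambda^{3\ell}$ in case (b).

It now suffices to construct $\nu_i$ within $\eta/2$ of a probability measure that gives mass at most $\eta/4$ to $\{\|x-\bar z_i\|>\varepsilon/2\}$. Conditioning that measure on the complement of this set moves it by at most $\eta/2$.

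### B.3. Proof of Lemma B.1(a)

Let $m_k=\lceil1000\cdot4^{-k}\varepsilon^{-2}J\lambda\rceil$. Define $\nu_i$ as the image of $\bigotimes_k(\kappa_i^k)^{\otimes m_k}$ under
$$S=\sum_{k=1}^J\frac1{m_k}\sum_{l=1}^{m_k}x_{k,l}.$$
Replacing each $\kappa$ by $\bar\kappa$ changes $\nu_i$ by at most $(1+3\eta')^{\sum m_k}-1$. Since $\sum m_k\le e^{C\lambda}$, this is at most $\eta/2$ when $C'$ is large.

Under the barred measures $\mathbb ES=\bar z_i$, and
$$\mathbb E\|S-\bar z_i\|^2\le v:=\sum_k\frac{9\cdot4^{-k}}{m_k}\le\frac{9\varepsilon^2}{1000\lambda}.$$
In particular $\mathbb E\|S-\bar z_i\|\le\varepsilon/4$. Changing $x_{k,l}$ moves $S$ by at most $6\cdot2^{-k}/m_k$, and the squares of these bounds sum to $4v$. The bounded differences inequality gives
$$\mathbb P(\|S-\bar z_i\|>\varepsilon/2)\le e^{-\varepsilon^2/(32v)}\le e^{-3\lambda}\le\eta/4 .$$
Since $m_k\le C4^{-k}\varepsilon^{-2}\lambda^2$, the size of $\nu$ is at most
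$$\sum_km_k\cdot C4^k\lambda^{3\ell}\le C\varepsilon^{-2}\lambda^{3\ell+3}. \qquad\square$$

### B.4. Proof of Lemma B.1(b)

We approximate the plane wave $e^{\iota\langle\omega,\bar z_i\rangle}$ for typical frequencies $\omega$ and then take a Fourier transform. Put
$$\sigma=\frac{\sqrt D+\sqrt{2\log(4/\eta)}}\varepsilon,\qquad t=C''\sqrt\lambda,\qquad b_k=3\cdot2^{-k}\sigma t,$$
where $C''$ is a large constant. Let $\Gamma$ be the density of $\mathcal N(0,\sigma^2I_D)$.

*The phase.* Define the bounded real functions
$$u_i^k(\omega)=\int\mathrm{clip}_{b_k}\langle\omega,x\rangle\ \kappa_i^k(dx),\qquad |u_i^k|\le2b_k .$$
A standard normal $\xi$ satisfies $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$. So for $\|x\|\le3\cdot2^{-k}$, clipping changes $\langle\omega,x\rangle$ by at most $3\cdot2^{-k}\sigma e^{-t^2/4}$ in $L^2(\Gamma)$. Replacing $\kappa$ by $\bar\kappa$ changes $u_i^k$ by at most $3\eta'b_k$ uniformly. Hence
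$$\Big\|\sum_ku_i^k-\langle\omega,\bar z_i\rangle\Big\|_{L^2(\Gamma)}\le3\sigma\big(e^{-t^2/4}+3t\eta'\big)\le\frac\eta{20}. \tag{8}$$
The last step holds because $\sigma\le e^{C\lambda}$, on choosing first $C''$ and then $C'$ large.

*The wave.* Let $m_k=\lceil2e^2b_k+\log(40J/\eta)\rceil$ and $U_i=\prod_kE_{m_k}(u_i^k)$. For real $|x|\le2b_k$,
$$|E_{m_k}(x)-e^{\iota x}|\le\frac{|x|^{m_k}}{m_k!}\le e^{-m_k}\le\frac\eta{40J}.$$
So $U_i$ is uniformly within $e^{\eta/40}-1\le\eta/20$ of $\exp(\iota\sum_ku_i^k)$. Together with (8), this gives
$$\|U_i-e^{\iota\langle\omega,\bar z_i\rangle}\|_{L^2(\Gamma)}\le\eta/10. \tag{9}$$

*The measure.* By Plancherel's theorem,
$$\Phi U(x)=(2\pi)^{-D/2}\int e^{-\iota\langle\omega,x\rangle}U(\omega)\sqrt{\Gamma(\omega)}\,d\omega$$
defines an isometry from $L^2(\Gamma)$ to $L^2(dx)$. Set $\nu_i(dx)=|\Phi U_i(x)|^2dx$. This is a tree polynomial, because $(v,v')\mapsto\mathrm{Re}(v\overline{v'})\,dx$ is a real-bilinear map of norm one into the signed measures.

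For the exact plane wave, $|\Phi U|^2$ is the density of $\mathcal N(\bar z_i,I_D/(4\sigma^2))$. By (9) and Cauchy–Schwarz, $\nu_i$ is within $\frac\eta{10}(2+\frac\eta{10})\le\eta/2$ of this Gaussian. By Gaussian concentration and the choice of $\sigma$, the Gaussian gives mass at most $\eta/4$ to $\{\|x-\bar z_i\|>\varepsilon/2\}$.

*The size.* Since $\log b_k\le C\lambda$, the size of $u^k$ is at most $CD^{\ell/2}2^k\lambda^{3\ell+1}$. Also $m_k\le C2^{-k}\sqrt D\,\lambda/\varepsilon$. The factors $2^k$ cancel, so the size of $\nu$ is at most
$$2\sum_{k=1}^J\big(m_k\,\mathrm{size}(u^k)+1\big)\le CD^{(\ell+1)/2}\varepsilon^{-1}\lambda^{3\ell+3}.$$
This completes the induction and the proof of Theorem 3.4. □
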